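# Direct and Iterated Multi-Step Prediction of Noisy Chaotic Time Series: Minimax Risk and a Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study prediction, up to $p$ steps ahead, of a $\beta$-smooth autoregression ($\beta>1$) on the $d$-torus with Gaussian dynamic noise of size $\sigma$. The noise may vanish with the sample size $n$, polynomially more slowly than $n^{-\beta/d}$. We assume that the stationary density is bounded above and below, and that $p$ and the mixing time are at most powers of $\log n$. Within a factor of order $p$, the local minimax excess risk equals the irreducible prediction error divided by the number of observations in a one-step smoothing window. Iterating a one-step fit attains this risk. Direct local polynomial regression of high degree also attains it if $\sigma$ exceeds $n^{-1/(2\beta+d-2)}$ by a power of $n$. If $\sigma$ is below this level by a power of $n$, close returns are rare and $p$ reaches the mixing time, then direct regression loses a power of $n$, for every degree and every non-random dyadic bandwidth function. For expanding circle maps, in stated ranges of noise and lead time, we express the risks of constant and variable bandwidths through generalized Lyapunov exponents.

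*Some key words:* chaos; locally polynomial regression; Lyapunov exponent; minimax risk; multi-step prediction; variable bandwidth.

## 1 Introduction

This paper addresses two questions. How accurately can the multi-step predictor of a noisy chaotic series be learned from data? And when can that accuracy be reached by smoothing with a well chosen bandwidth?

There are two ways to predict $j$ steps ahead. The *direct* method regresses the observation at time $t+j$ on the one at time $t$. The *iterated* method fits a one-step model and runs it forward. Yao and Tong (1998) applied the direct method to a chaotic autoregression. They noted that the regression curve becomes complicated as $j$ grows, and for this reason they developed a cross-validated variable bandwidth. Their theory keeps the lead time and the noise fixed. In that setting chaos affects only constants, so rates of convergence cannot show whether a variable bandwidth overcomes the difficulty.

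We let the noise level $\sigma$ decrease and the lead time grow with the sample size. Let $V_p$ be the mean squared $p$-step error of a forecaster who knows the model. Let $h$ be the usual bandwidth for estimating the one-step map. Suppose that the stationary density is bounded above and below and that the mixing time is polylogarithmic. Theorem 1 shows that the unavoidable extra error, at the worst of the leads $1,\dots,p$, is
$$V_p/(nh^d)$$
within a factor of order $p$. Thus, although $V_p$ may grow exponentially, the relative cost of learning hardly changes. The lower bound holds locally around every map that satisfies the conditions, and no hyperbolicity is assumed.

Theorem 2 shows that the success of the direct method depends on whether the noise is wider than $h$. If it is wider by a power of $n$, a constant bandwidth and a high polynomial degree suffice. If it is narrower by a power of $n$, and close returns are rare, then at some lead within the mixing time no degree and no non-random dyadic bandwidth function suffices. In this sense a variable bandwidth is unnecessary on one side of the threshold and insufficient on the other. Theorem 3 determines what it does gain for locally linear fits to expanding circle maps.

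The closest statistical work treats fixed noise and fixed lead. Chen, Yang and Hafner (2004) showed that multistage smoothing reduces the asymptotic variance of the direct method. Politis and Wu (2023) proved consistency of iterated bootstrap prediction. Yao and Tong (1994) related the conditional variance at a fixed lead to sensitivity to initial values.

For deterministic dynamics, Farmer and Sidorowich (1987) and Casdagli (1989) proposed scaling laws for forecast errors. Kennel, Abarbanel and Sidorowich (1994) linked these errors to finite-time Lyapunov exponents. Berry and Das (2023) analysed both methods for a given hypothesis space, and Navarrete and Viswanath (2018) argued heuristically for the direct one. We know of no earlier minimax theory that is uniform in the noise and the lead, or of a threshold separating the two methods.

Our conditions exclude the small-noise limit of maps with thin attractors, including the quadratic map simulated by Yao and Tong (1998).

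In §2 we define the predictors and state the main results. Examples are given in §3. The conditions are listed in §4, which also contains the remaining proofs.

## 2 Multi-step predictors

### 2.1 The model

We observe $X_0,\dots,X_n$ from the stationary Markov chain
$$X_{t+1}=f(X_t)+\sigma\epsilon_{t+1}\pmod 1 \tag{2.1}$$
on $\mathbb R^d/\mathbb Z^d$. The $\epsilon_t$ are independent $N(0,I)$ vectors, and $f$ has Hölder smoothness $\beta>1$. The stationary law is $\mu$, its density is $w$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. The difference of two points is identified with a shortest vector joining them.

As usual for circular data, we represent the state by
$$Y_t=\varphi(X_t),\qquad \varphi(x)=(e^{2\pi i x_1},\dots,e^{2\pi i x_d}).$$
For a map $g$, put $S\psi(z)=E\psi(z+\sigma\epsilon_1)$, $P_g\psi=(S\psi)\circ g$ and $m_j^g=P_g^j\varphi$. We omit $g$ when $g=f$. Thus $m_j(x)=E(Y_j\mid X_0=x)$ is the best $j$-step predictor, and its error is
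$$V_j(x)=E\{|Y_j-m_j(x)|^2\mid X_0=x\},\qquad V_j=\int V_j(x)\,d\mu .$$
On an independent copy of the series, an estimate $\tilde m_j$ has mean squared prediction error $V_j+E\|\tilde m_j-m_j\|^2$. The second term is its excess risk.

The natural scales for estimating $f$ are
$$h=(\sigma^2/n)^{1/(2\beta+d)},\qquad \delta=h^\beta,\qquad \rho=\frac{\delta^2}{\sigma^2}=\frac1{nh^d}. \tag{2.2}$$

### 2.2 Direct and iterated fits

Bandwidths are taken from
$$H_n=\{2^{-k}:k\ge1\}\cap[n^{-1/d+\varepsilon_0},\,n^{-\varepsilon_0}].$$
The constant $\varepsilon_0>0$ is small enough for this range to contain the particular bandwidths named below, which are rounded down to $H_n$.

Fix a degree $q$ and a bandwidth $b\in H_n$. Fit a polynomial of degree $q$ by least squares to those pairs $(X_t,Y_{t+j})$, $0\le t\le n-j$, for which $X_t\in x+[-b,b]^d$. The *direct predictor* $\hat m_{j,b}(x)$ is the fitted value at $x$, projected onto the ball of radius $2\sqrt d$. It is zero if the fit is not unique. Write
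$$\mathrm{MSE}_j(x,b)=E|\hat m_{j,b}(x)-m_j(x)|^2 .$$
The risks with the best constant and the best variable bandwidths are
$$R^{\rm con}_{p,q}=\max_{j\le p}\min_{b\in H_n}\int \mathrm{MSE}_j(x,b)\,d\mu,\qquad
R^{\rm var}_{p,q}=\max_{j\le p}\int\min_{b\in H_n}\mathrm{MSE}_j(x,b)\,d\mu .$$
These bandwidths are non-random, but they may depend on the lead and on the true model.

For the *iterated predictor*, compute $\hat m_{1,h}$ with degree $\lceil\beta\rceil-1$ on a grid of mesh $1/\lceil n^\beta\rceil$. Let $2\pi\hat f(x)$ be the vector of arguments of its components at the grid point nearest to $x$, with $\arg 0=0$. This estimates $f$ because $m_1=e^{-2\pi^2\sigma^2}\varphi\circ f$. The iterated predictor is $m_j^{\hat f}$, the conditional mean in the fitted noisy model. We treat $\beta$ and $\sigma$ as known; see Remark 2 for unknown $\sigma$.

### 2.3 Asymptotic optimality

Let $\mathcal G$ consist of the maps $g$ with $\|g-f\|_{C^\beta}\le1$ and $\sup|g-f|\le\delta$. The local minimax risk is
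$$R_p^*=\inf_{\tilde m_1,\dots,\tilde m_p}\ \sup_{g\in\mathcal G}\ \max_{j\le p}E_g\|\tilde m_j-m_j^g\|^2 .$$
The estimators in the infimum are arbitrary and may depend on the centre $f$.

Conditions (A1)–(A4) of §4 require that $f$ be $\beta$-smooth and that $w$ be bounded above and below. They also require that $p$ and the mixing time $T$ be at most powers of $\log n$, and that $\sigma\le1$ exceed $n^{-\beta/d}$ by a power of $n$. Condition (A5) says that close returns are rare.

All statements are for large $n$, and $c,C$ denote positive constants whose values may change. We put $\ell=\log n$ and write $a\preceq b$ for $a\le\ell^Cb$.

**Theorem 1.** Under (A1)–(A4),
$$c\,p^{-1}\rho V_p\le R_p^*\le C\,p\,\rho V_p .$$
The iterated predictor attains the upper bound. More precisely, $E\|m_j^{\hat f}-m_j\|^2\le Cj\rho V_j$ for every $j\le p$.

**Proof of Theorem 1.** Put $u=(\hat f-f)/\sigma$. By Lemma 3(iii), $E|u(x)|^2\le C\rho$ for every $x$. Also $\sup|u|\le C\ell\rho^{1/2}\le1/p$, except on an event of probability smaller than any power of $1/n$. Theorem 4(i) and (4.1) give the bound $Cj\rho V_j$. By Lemma 2 the same bound holds throughout $\mathcal G$.

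For the lower bound, Theorem 4(iii) provides a lead $j\le p$ and a coordinate $k$ such that
$$\sigma^2\|J\|^2\ge cV_p/p,\qquad J=(\partial_kSm_{j-1})\circ f .$$
Partition the torus into cubes $Q$ of side $1/\lceil1/h\rceil$. Let $\psi_Q$ be a fixed smooth bump with values in $[0,1]$, rescaled to have support inside $Q$. By averaging over translations of the partition, we can arrange that $\sum_Q\|\psi_QJ\|^2\ge c\|J\|^2$.

For signs $\omega=(\omega_Q)$, obtain $g_\omega$ by adding $c_0\delta\sum_Q\omega_Q\psi_Q$ to the $k$-th coordinate of $f$. For small $c_0$ these maps belong to $\mathcal G$. Suppose that $\omega$ and $\omega'$ differ in one sign. By Lemma 2 and the chain rule, the Kullback–Leibler divergence between the two laws of the sample is at most
$$o(1)+Cnh^dc_0^2\delta^2/\sigma^2=o(1)+Cc_0^2\le\tfrac12 .$$
Put $r_\omega=c_0\delta\sum_Q\omega_Q\psi_QJ$. The summands have disjoint supports. Summing the two-point testing bound over $Q$, as in Assouad's lemma (Tsybakov 2009, Chapter 2), shows that every estimator $\tilde r$ satisfies
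$$\max_\omega E_\omega\|\tilde r-r_\omega\|^2\ge c\delta^2\|J\|^2\ge c\rho V_p/p. \tag{2.3}$$

Given predictors $\tilde m_1,\dots,\tilde m_p$, set $\tilde m_0=\varphi$ and $\tilde r=\tilde m_j-P\tilde m_{j-1}$. The operator $P$ is a contraction of $L^2(\mu)$. Hence Theorem 4(ii) gives
$$\|\tilde r-r_\omega\|\le\|\tilde m_j-m_j^{g_\omega}\|+\|\tilde m_{j-1}-m_{j-1}^{g_\omega}\|+C\rho(pV_p)^{1/2}.$$
The square of the last term is $o(\rho V_p/p)$, since $\rho p^2\to0$. The lower bound now follows from (2.3). ∎

**Theorem 2.** Assume (A1)–(A4).

(i) For every $\varepsilon>0$ there is a degree $q=q(\varepsilon,\beta,d)$ with the following property. If $b\in H_n$ and $b\le\min(h,\sigma n^{-\varepsilon})$, then
$$E\|\hat m_{j,b}-m_j\|^2\le CjV_j/(nb^d),\qquad j\le p .$$

(ii) Assume also (A5), $\sigma\le h$ and $p\ge T$. Then, for every fixed degree $q$,
$$R^{\rm var}_{p,q}\succeq\min\{1,\ 1/(n\sigma^d)\}.$$

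For $\sigma=n^{-s}$, the equality $\sigma=h$ holds at
$$s_*=\frac1{2\beta+d-2}.$$
If $s<s_*$, part (i) with $b=h$ matches Theorem 1. If $s>s_*$ and the conditions of part (ii) hold, the direct risk exceeds the minimax risk by at least $\min\{\rho^{-1},(h/\sigma)^d\}$, up to logarithms. This is a positive power of $n$.

We now turn to locally linear fits for a scalar series. Let $f$ be a fixed $C^2$ circle map with $f'>1$, and put $D_j=(f^j)'$, where $f^j$ is the $j$-th iterate. The generalized Lyapunov exponents (Fujisaka 1983) are given by
$$\Lambda(a)=\lim_{j\to\infty}j^{-1}\log\int D_j(x)^a\,dx .$$
We use the following standard facts (Parry and Pollicott 1990, Chapter 4). The function $\Lambda(a)$ is the pressure of $(a-1)\log f'$. It is real analytic and convex, with $\Lambda(0)=0$, and $\lambda=\Lambda'(0)>0$ is the Lyapunov exponent. It is strictly convex unless $\log f'$ is cohomologous to a constant, in which case it is linear.

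**Theorem 3.** For such a map, take $\beta=2$, $\sigma=n^{-s}$ and $p=\lfloor\tau\log n\rfloor$, where $0<s<1$ and $0<\tau<s/\lambda$. Define
$$M(a)=\min_{0\le r\le a}\{\tau\Lambda(r)+s(a-r)\}.$$
Then
$$R_p^*=(\sigma^2/n)^{4/5}\,n^{M(2)+o(1)},\qquad R^{\rm var}_{p,1}=(\sigma^2/n)^{4/5}\,n^{M(12/5)+o(1)} .$$
If also $s\le1/3$, then
$$R^{\rm con}_{p,1}=(\sigma^2/n)^{4/5}\,n^{\frac45M(2)+\frac15M(4)+o(1)} .$$

The restriction $\tau<s/\lambda$ means that the noise has not yet been amplified to unit size along a typical orbit.

## 3 Examples

**Remark 1.** In Theorem 3, $M(a)=\tau\Lambda(a)$ as long as $\tau\Lambda'(a)\le s$. Beyond that point $M$ continues linearly with slope $s$. This has two consequences.

(a) The slope of $M$ is at least $\lambda\tau$. Even with its best variable bandwidth, the direct locally linear predictor therefore loses a factor of at least $e^{2\lambda p/5}n^{-o(1)}$.

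(b) We have $\frac{12}5=\frac45\cdot2+\frac15\cdot4$. So, for $s\le1/3$, a variable bandwidth gains a power of $n$ over a constant one exactly when $M$ is not affine on $[2,4]$. This happens exactly when $\Lambda$ is strictly convex and $\tau<s/\Lambda'(2)$. The gain comes from unevenness of the expansion, and its exponent vanishes before predictability is lost.

**Example 1.** Every $C^2$ circle map with $f'>1$ satisfies (A2), (A3) and (A5), by Lemma 4. For $\beta=2$ the threshold is $\sigma=n^{-1/3}$. The table shows the risks for $p\ge T$, up to logarithmic factors.

| $\sigma$ | Minimax risk | Direct risk, any fixed degree |
|---|---|---|
| $n^{-1/2}$ | $n^{-3/5}$ | at least $n^{-1/2}$ |
| $n^{-1}$ | $n^{-2/5}$ | at least $1$ |

**Example 2.** Let $f$ be the cat map, with matrix $L=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ and leading eigenvalue $\theta$. Then $w=1$. Since $L^k-I$ is nonsingular, $X_k-X_0$ is uniform, which gives (A5).

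For (A3) we use Fourier series, as in Fannjiang and Wołowski (2003). At frequency $z\ne0$, the Fourier coefficient of $P^t(x,\cdot)$ has modulus $\exp(-2\pi^2\sigma^2\sum_{i<t}|L^iz|^2)$. The product of the two eigencoordinates of $z$ is a fixed multiple of a nonzero integer. Hence the sum is at least $c(|z|^2+\theta^t)$. Summing over $z$ gives $T\le C\log(2/\sigma)$. Theorems 1 and 2 apply, with threshold $\sigma=n^{-1/(2\beta)}$.

## 4 Asymptotic properties

The map $f$, the noise level $\sigma$ and the lead $p$ may depend on $n$. The constant $A$ does not.

(A1) The derivatives of $f$ of orders $1,\dots,\lceil\beta\rceil-1$ are bounded by $A$. Those of highest order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $A$.

(A2) $A^{-1}\le w\le A$.

(A3) For some integer $T\le\ell^A$, $\sup_x\|P^T(x,\cdot)-\mu\|_{TV}\le1/4$.

(A4) $n^{-\beta/d+1/A}\le\sigma\le1$ and $1\le p\le\ell^A$.

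(A5) $\Pr(|X_k-X_0|\le r)\le Ar^{1/A}$ for all $k\ge1$ and $r>0$.

Condition (A4) implies $\rho\le n^{-c}$. We call a quantity *negligible* if it is $O(n^{-k})$ for every $k$. Since $V_1\ge c\sigma^2$, negligible terms can be absorbed in all the risk bounds.

Put $G_j=Sm_{j-1}$, so that $m_j=G_j\circ f$. Define
$$v_j(x)=E\{|m_{j-1}(X_1)-m_j(x)|^2\mid X_0=x\},\qquad v_j=\int v_j(x)\,d\mu .$$
The sequence $m_{j-i}(X_i)$, $0\le i\le j$, is a martingale. Therefore
$$V_j=v_1+\dots+v_j,\qquad v_j(x)\le V_j(x). \tag{4.1}$$

The next theorem needs neither (A2) nor (A3). Part (i) is a variance-weighted perturbation bound of a kind used in reinforcement learning (Azar, Munos and Kappen 2013). Parts (ii) and (iii) provide the converse used in Theorem 1.

**Theorem 4.** Assume (A1) and $0<\sigma\le1$. Let $g=f+\sigma u$, where $u$ is measurable and $\eta=\sup|u|\le1/p$. Then, for $j\le p$:

(i) $\|m_j^g-m_j\|^2\le Cj\sum_{i\le j}\int|u(x)|^2v_i(x)\,d\mu$;

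(ii) $\|m_j^g-Pm_{j-1}^g-\sigma u\cdot(\nabla G_j)\circ f\|\le C\eta^2(pV_p)^{1/2}$;

(iii) $V_p\le C\sigma^2\sum_{i\le p}\|(\nabla G_i)\circ f\|^2$.

We establish five lemmas and then prove Theorems 4, 2 and 3. The Bernstein, Gaussian concentration and Gaussian Poincaré inequalities used below can be found in Boucheron, Lugosi and Massart (2013).

**Lemma 1.** Let $\psi$ be bounded, and let $\mathrm{sd}_\psi(x)^2$ be the variance of $\psi(X_1)$ given $X_0=x$, summed over components. If $g(x)=f(x)+\sigma u$ with $|u|\le1$, then
$$|(P_g-P)\psi(x)|\le2|u|\,\mathrm{sd}_\psi(x),$$
$$|(P_g-P)\psi(x)-\sigma u\cdot\nabla S\psi(f(x))|\le|u|^2\,\mathrm{sd}_\psi(x).$$
For $k\ge1$,
$$|\nabla^kS\psi(f(x))|\le C_k\sigma^{-k}\mathrm{sd}_\psi(x),\qquad \sup|\nabla^kS\psi|\le C_k\sigma^{-k}\sup|\psi| .$$
Under (A1), moreover,
$$\sigma^2|\nabla m_j(x)|^2\le Cv_j(x),\qquad v_{j+1}\le\sigma^2\|\nabla m_j\|^2. \tag{4.2}$$

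**Proof.** The likelihood ratio of the shift is $L=\exp(u\cdot\epsilon_1-|u|^2/2)$. Both $L-1$ and $L-1-u\cdot\epsilon_1$ have mean zero. Their second moments are $e^{|u|^2}-1\le2|u|^2$ and $e^{|u|^2}-1-|u|^2\le|u|^4$.

A derivative of $S\psi$ of order $k$ equals $\sigma^{-k}E\{\psi(z+\sigma\epsilon_1)H(\epsilon_1)\}$, where $H$ is a Hermite polynomial of mean zero. Centring $\psi$ and applying the Cauchy–Schwarz inequality gives the first four bounds.

The first part of (4.2) follows from the chain rule. The second is the Gaussian Poincaré inequality, applied conditionally on $X_0$ and then integrated. ∎

**Lemma 2.** Assume (A1)–(A4), and put $T_1=T\lceil\ell^2\rceil+1$. For $t\ge T_1$, the $t$-step transition density differs negligibly from $w$, uniformly in both arguments. Every $g\in\mathcal G$ satisfies (A1)–(A3) with a larger constant. Uniformly in $g$, its stationary density is $(1+o(1))w$, and its irreducible $j$-step error is at most $2V_j$ for $j\le p$.

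**Proof.** After $T\lceil\ell^2\rceil$ steps, the total variation distance to $\mu$ is at most $2^{-\ell^2}$. The one-step density is at most $C\sigma^{-d}$, so one further step gives the first claim.

The one-step density $k_g(x,y)$ is a sum of translates of a Gaussian density. Changing $f$ to $g$ multiplies each term whose argument has length at most $\sigma\ell$ by $\exp\{O(\ell\delta/\sigma)\}$. The other terms have negligible sum. Thus $k_g\le(1+n^{-c})k_f$ up to a negligible term, and the same holds with $f$ and $g$ interchanged.

Iterating gives this comparison, with factor $1+o(1)$, for up to $\max(T_1,p)$ steps. In particular, the $T_1$-step density under $g$ is $(1+o(1))w$ from every starting point. This proves the claims about mixing and the stationary density.

Finally, $V_j=\frac12E|Y_j-Y_j'|^2$, where $Y_j$ and $Y_j'$ are conditionally independent copies given $X_0$. The comparison of densities applies to this nonnegative integrand. ∎

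For the next lemma, fix $q$, $j\le p$, $x$ and $b\in H_n$. Put
$$W=x+[-b,b]^d,\qquad \nu=(n-j+1)b^d\ge n^c .$$
Let $U(y)$ be the vector of monomials in $(y-x)/b$ of degree at most $q$, with the constant first, multiplied by $1_W(y)$. By (A2), the eigenvalues of $\Gamma=b^{-d}\int UU^\top d\mu$ lie in $[c,C]$. Let $K(y)$ be the first component of $\Gamma^{-1}U(y)$.

Let $\Pi$ be the projection of $m_j$ onto polynomials of degree $q$ in $L^2(W,\mu)$. Define
$$B=\Pi(x)-m_j(x),\qquad \gamma=\sup_W|m_j-\Pi|,\qquad \bar V=b^{-d}\int_WV_j(y)\,dy,$$
$$Z=\frac1\nu\sum_{t=0}^{n-j}K(X_t)\{Y_{t+j}-\Pi(X_t)\},\qquad Z'=\frac1\nu\sum_{t=0}^{n-j}K(X_t)\{Y_{t+j}-m_j(X_t)\}.$$
The projection is bounded in the supremum norm. So $\gamma$ is at most $C$ times the error of best uniform polynomial approximation to $m_j$ on $W$.

**Lemma 3.** Assume (A1)–(A4). The following bounds hold uniformly, up to negligible terms.

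(i) $\mathrm{MSE}_j(x,b)\le C(\gamma^2+j\bar V/\nu)$.

(ii) $E|Z-Z'|^2\preceq\gamma^2/\nu$, and
$$\mathrm{MSE}_j(x,b)^{1/2}\ge c\{|B|+(E|Z|^2)^{1/2}\}-\ell^C\nu^{-1}(\gamma+\bar V^{1/2}).$$

(iii) If $\hat f$ is constructed with bandwidth $b$, then $E|\hat f(x)-f(x)|^2\le C(b^{2\beta}+\sigma^2/\nu)$ for every $x$. Outside an event of negligible probability, $\sup|\hat f-f|\le C(b^\beta+\sigma\ell\nu^{-1/2})$.

**Proof.** Let $\psi$ be supported in $W$, with $|\psi|\le1$. Split the time indices into residue classes modulo $T_1$. By Lemma 2, each class is negligibly far in total variation from an independent sample. Bernstein's inequality gives
$$\Big|\sum_t\{\psi(X_t)-E\psi(X_t)\}\Big|\preceq\nu^{1/2} \tag{4.3}$$
outside an event of negligible probability.

Let $\hat\Gamma=\nu^{-1}\sum_tU(X_t)U(X_t)^\top$, and put
$$\xi'=\frac1\nu\sum_tU(X_t)\{Y_{t+j}-m_j(X_t)\}^\top,\qquad \xi''=\frac1\nu\sum_tU(X_t)\{(m_j-\Pi)(X_t)\}^\top .$$
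Both have mean zero. By (4.3), outside an event of negligible probability,
$$|\hat\Gamma-\Gamma|\preceq\nu^{-1/2},\qquad |\xi''|\preceq\gamma\nu^{-1/2}.$$
We may ignore that event, because the predictor, $\xi'$ and $\xi''$ are bounded by powers of $n$. Summands of $\xi'$ at distance $j$ or more are orthogonal, so $E|\xi'|^2\le Cj\bar V/\nu$.

Before projection onto the ball, the error of the fit is $B$ plus the first row of $\hat\Gamma^{-1}(\xi'+\xi'')$. It therefore equals
$$B+Z+O(|\hat\Gamma-\Gamma|\,|\xi'+\xi''|).$$
This error is bounded by a constant. Projection cannot increase it. If projection changes the fit, the resulting error is at least $\sqrt d$, so the error decreases by at most a constant factor. Since $EZ=0$ and $|B|\le\gamma$, parts (i) and (ii) follow.

For (iii), $j=1$, $\gamma\le Cb^\beta$ and $\bar V\le C\sigma^2$. Given the past, $Y_{t+1}-m_1(X_t)$ is a centred $2\pi\sigma$-Lipschitz function of $\epsilon_{t+1}$, and so is sub-Gaussian. By (4.3) there are at most $C\nu$ visits to $W$, except with negligible probability. The exponential martingale bound then gives $|\xi'|\le C\sigma\ell\nu^{-1/2}$, except with negligible probability. A union bound covers the grid.

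The components of $m_1$ have modulus at least $e^{-2\pi^2}$, so taking arguments multiplies the error by at most a constant. Passing to the nearest grid point adds $O(n^{-\beta})$. ∎

In the next two lemmas $f$ is a fixed $C^2$ circle map, lifted to the line, with $f'\ge\theta>1$. Put $F_0(y)=y$ and $F_{i+1}(y)=f(F_i(y))+\sigma\epsilon_{i+1}$. We have $F_j''/F_j'=\sum_{i<j}(f''/f')(F_i)F_i'$ and $F_i'\le\theta^{i-j}F_j'$. Thus, for every realization of the noise,
$$|F_j''|\le C(F_j')^2,\qquad \Big|\log\frac{F_j'(y)}{F_j'(z)}\Big|\le C|F_j(y)-F_j(z)|. \tag{4.4}$$

**Lemma 4.** Uniformly in $0<\sigma\le1$, the function $\log w$ is Lipschitz, (A2) and (A5) hold, and the mixing bound in (A3) holds with $T\le C\log(2/\sigma)$.

**Proof.** We use the invariant cone argument (cf. Liverani 1995). Suppose that the logarithm of a density has Lipschitz constant $a$. For its image under $f$, the constant is at most $a/\theta+C$. Convolution does not increase the constant. Iterating from the uniform density shows that $\log w$ has a bounded Lipschitz constant, which gives (A2).

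From any starting point, the constant after one step is at most $C\sigma^{-2}$. After $C\log(2/\sigma)$ steps it is bounded, so the density is bounded below. Doeblin's argument gives the mixing bound.

For (A5), fix the noise. Divide the circle into intervals $I$, each mapped by $F_k$ onto an interval of length one. By (4.4), $F_k'-1\ge(1-1/\theta)F_k'\ge c/|I|$ on $I$. Also $F_k(y)-y$ increases by less than one across $I$. Hence it lies within $r$ of an integer on a subset of length at most $Cr|I|$. Sum over $I$ and use (A2). ∎

**Lemma 5.** In the setting of Theorem 3, let $q=1$, $j\le p$ and $\Delta_j(x)=\min\{D_j(x),1/\sigma\}$. Uniformly in $x$ and $b\in H_n$,
$$V_j(x)\preceq\sigma^2\Delta_j(x)^2,\qquad
\mathrm{MSE}_j(x,b)\preceq\min\{1,b^4\Delta_j(x)^4\}+\frac{\sigma^2\Delta_j(x)^2}{nb}.$$
If $\sigma\ell^2D_j(x)\le1$, both inequalities also hold in reverse.

**Proof.** Write $D=D_j(x)$. Lemma 1 gives $|m_j''|\le C\sigma^{-2}$ everywhere, and $V_j(\cdot)\le1$. If $\sigma\ell^2D>1$, these facts and Lemma 3(i) prove the upper bounds. From now on assume $\sigma\ell^2D\le1$.

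*Linearization.* We may suppose that $|\epsilon_i|\le\ell$ for all $i\le j$. The complementary event has negligible probability, and $F_j'$ is bounded by a power of $n$.

Let $|y-x|\le c_1/D$, where $c_1$ is a small constant, and put $d_i=|F_i(y)-f^i(x)|$. Then
$$d_{i+1}\le f'(f^i(x))\,d_i(1+Cd_i)+\sigma\ell,$$
and consequently
$$d_i/D_i(x)\le C(|y-x|+\sigma\ell)\exp\Big(C\sum_{k<i}d_k\Big).$$
Since $\sum_{k\le j}D_k(x)\le CD$, induction gives
$$d_i\le C(|y-x|+\sigma\ell)D_i(x)\quad(i\le j),\qquad D/2\le F_j'(y)\le2D. \tag{4.5}$$
The same calculation without noise gives $D_j(y)\le2D$. Repeating it with $y$ as base point gives $V_j(y)\le C\sigma^2\ell^2D^2$.

Put $\zeta=\varphi(f^j(x))$ and $\chi=2\pi\{F_j(y)-f^j(x)\}$, so that $|\chi|\le Cc_1$. Differentiation under the expectation yields
$$\bar\zeta m_j'(y)=2\pi iE(F_j'e^{i\chi}),\qquad
\mathrm{Re}\,\bar\zeta m_j''(y)=-E\{4\pi^2(F_j')^2\cos\chi+2\pi F_j''\sin\chi\}.$$
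Take $c_1$ small and use (4.2), (4.4) and (4.5). For $|y-x|\le c_1/D$ we obtain
$$|m_j''(y)|\le CD^2,\qquad \mathrm{Re}\,\bar\zeta m_j''(y)\le-cD^2,\qquad v_j(y)\ge c\sigma^2D^2. \tag{4.6}$$
This proves both bounds for $V_j(x)$. With Lemma 3(i), it gives the upper bound for the mean squared error when $b\le c_1/D$. For larger $b$ that bound is trivial.

*Bias.* Since $w$ is Lipschitz, $K=(1+O(b))/(2w(x))$ on $W$. Hence $b^{-1}K\,d\mu$ is a probability measure on $W$ with mean $x$ and density of order $1/b$. The value $\Pi(x)$ is the average of $m_j$ under this measure. If $b\le c_1/D$, Taylor's formula and (4.6) give
$$|B|\ge cb^2D^2\ge c\gamma. \tag{4.7}$$

If $b>c_1/D$, then $F_j(W)$ has length at least a constant $c_2\in(0,1/2)$, by (4.5). Cut this interval into pieces with lengths between $c_2$ and $1$. At least half of each piece is at distance $c_2/8$ or more from $f^j(x)$, modulo one. By (4.4), a fixed proportion of $W$ is mapped to such points. Hence $1-\mathrm{Re}\,\bar\zeta\Pi(x)\ge c$.

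On the other hand, $m_j(x)-\zeta\to0$ by (4.5). So $|B|\ge c$, and Lemma 3(ii) settles the case $b>c_1/D$.

*Variance.* Let $b\le c_1/D$, and extend the stationary chain to negative times. Call a visit to $W$ *fresh* if there was no visit during the preceding $j$ steps.

Given $X_0\in W$, Lemma 2 bounds the probability of a visit during $[-T_1-j,-T_1]$ by $2(j+1)\mu(W)\le1/2$. If there is none, the earliest visit in $(-T_1,0]$ is fresh. By stationarity, a fresh visit occurs at any given time with probability at least $\mu(W)/(2T_1)$.

Expand $\nu Z'$ into martingale increments, using
$$Y_{t+j}-m_j(X_t)=\sum_{i=1}^j\{m_{j-i}(X_{t+i})-m_{j-i+1}(X_{t+i-1})\}.$$
If $t\in[0,n-j]$ is a fresh visit, the whole increment at time $t+1$ is $K(X_t)\{m_{j-1}(X_{t+1})-m_j(X_t)\}$. By (4.6), its conditional variance is at least $c\sigma^2D^2$. Therefore
$$E|Z'|^2\ge c\sigma^2D^2/(T_1\nu).$$
Now apply Lemma 3(ii). By (4.7), the terms involving $\gamma$ are $o(|B|)$. The term involving $\bar V\le C\sigma^2\ell^2D^2$ is of smaller order than $(E|Z'|^2)^{1/2}$. This gives the reverse inequality. ∎

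**Proof of Theorem 4.** Put $e_j=m_j^g-m_j$. Then $e_0=0$ and
$$e_j-Pe_{j-1}=(P_g-P)e_{j-1}+(P_g-P)m_{j-1}. \tag{4.8}$$
By stationarity, $\|\mathrm{sd}_\psi\|\le\|\psi\|$. Lemma 1 therefore gives
$$\|e_j\|\le(1+2\eta)\|e_{j-1}\|+2\Big\{\int|u(x)|^2v_j(x)\,d\mu\Big\}^{1/2}.$$
Since $(1+2\eta)^p\le e^2$, iteration and the Cauchy–Schwarz inequality prove (i).

The left side of (4.8) equals $m_j^g-Pm_{j-1}^g$. By (i), the first term on the right has norm at most $C\eta^2(pV_p)^{1/2}$. By Lemma 1, the second differs from $\sigma u\cdot(\nabla G_j)\circ f$ by at most $\eta^2v_j^{1/2}$ in norm. This proves (ii).

By (4.2) and the chain rule, $v_{i+1}\le C\sigma^2\|(\nabla G_i)\circ f\|^2$. Also $G_1=e^{-2\pi^2\sigma^2}\varphi$, so
$$v_1=d(1-e^{-4\pi^2\sigma^2})\le C\sigma^2\|(\nabla G_1)\circ f\|^2 .$$
Summing and using (4.1) proves (iii). ∎

**Proof of Theorem 2.** (i) Let $\tilde G$ be the Taylor polynomial of degree $r$ of $G_j$ at $f(x)$. Consider the ball of radius $Cb$ around $f(x)$. By Lemma 1, on this ball $|G_j-\tilde G|\le C(b/\sigma)^{r+1}$, and $\tilde G$ has Lipschitz constant at most $Cv_j(x)^{1/2}/\sigma$.

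Compose $\tilde G$ with the Taylor polynomial of $f$ at $x$. The result has degree at most $q=r(\lceil\beta\rceil-1)$, and it shows that
$$\gamma\le Cv_j(x)^{1/2}b^\beta/\sigma+Cn^{-\varepsilon(r+1)} .$$
Choose $r$ so large that the square of the last term is $O(\sigma^2/n)$. Since $b\le h$, we have $b^{2\beta}/\sigma^2\le1/(nb^d)$. Integrating Lemma 3(i), and using $\int\bar V\,d\mu\le CV_j$, proves the claim.

(ii) We find a set of points at which wide windows are biased and narrow windows are noisy.

*A sensitive lead.* By (A3), $P^T(x,\cdot)$ dominates a measure of mass at least $3/4$ and density at most $A$. Thus $V_p\ge V_T\ge c$. Since $\sigma\le h\to0$, we have $v_1\to0$. By (4.1) and (4.2), some $j\le p$ satisfies $\sigma^2\|\nabla m_j\|^2\ge c/p$.

We also have $\sigma|\nabla m_j|\le C$. Let $\kappa$ be a small constant multiple of $p^{-1/2}$. Then the set $\{\sigma|\nabla m_j|\ge\kappa\}$ has volume at least $c\kappa^2$. By Lemma 1 and (A1),
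$$\sigma|\nabla m_j(x)-\nabla m_j(y)|\le C|x-y|/\sigma+C|x-y|^{\min(\beta-1,1)} .$$
Partition the torus into cubes whose side $r$ is comparable to a sufficiently small constant times $\kappa\sigma$. Call a cube *active* if it meets the set above. The active cubes have total volume at least $c\kappa^2$.

On each active cube, some real component of $m_j$ has a partial derivative of constant sign and of modulus at least $c\kappa/\sigma$. By (4.1) and (4.2), $V_j(y)\ge c\kappa^2$ throughout the cube. Put $b_0=\sigma\ell^2/\kappa$.

*Wide windows.* Fix $b\ge b_0$. Moving the centre from $x$ to $x'$ changes $\Gamma$ and $b^{-d}\int Um_j^\top d\mu$ by at most $C|x-x'|/b$. Hence the population fit $\Pi(x)$, viewed as a function of the centre, varies by at most $Cr/b_0\le C\kappa^2/\ell^2$ on a cube.

Integrate along the coordinate in which a component of $m_j$ is monotone. This shows that $|B|\le\kappa^2/\ell^2$ on a proportion at most $C/\ell^2$ of an active cube. There are at most $C\ell$ bandwidths in $H_n$. So, on all but a vanishing proportion of each active cube, $|B|>\kappa^2/\ell^2$ for every $b\ge b_0$ in $H_n$. At these points Lemma 3(ii) gives $\mathrm{MSE}_j(x,b)\succeq1$.

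*Narrow windows.* Let $b<b_0$, and let $x$ lie in an active cube. Denote the summands of $\nu Z$ by $a_t$. They are centred and bounded, and they vanish unless $X_t\in W$.

We have $K(x)=(\Gamma^{-1})_{11}\ge c$, and hence $K\ge c/2$ within a small constant multiple of $b$ from $x$. It follows that
$$E|a_0|^2\ge\int K(y)^2V_j(y)\,d\mu\ge c\kappa^2\min(b,r)^d\succeq b^d .$$
By Lemma 2, covariances at lags greater than $j+T_1$ are negligible. The other covariances have absolute sum at most $C\Sigma_b(x)$, where
$$\Sigma_b(x)=\sum_{k=1}^{j+T_1}\Pr(X_0\in W,\ X_k\in W).$$
Since $b_0\le n^{-c}$, Fubini's theorem and (A5) give, for some $c_3>0$,
$$\int\Sigma_b(x)\,dx\le(2b)^d\sum_{k=1}^{j+T_1}\Pr(|X_k-X_0|\le2\sqrt d\,b)\le b^dn^{-2c_3}.$$
So, outside a set of volume $C\ell n^{-c_3}$, we have $\Sigma_b(x)\le b^dn^{-c_3}$ for every $b<b_0$ in $H_n$. At the remaining points of the active cubes, $E|Z|^2\succeq1/\nu$. Lemma 3(ii) then yields
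$$\mathrm{MSE}_j(x,b)\succeq1/(nb_0^d)\succeq1/(n\sigma^d).$$

The conclusions for wide and narrow windows hold together on a set of volume at least $c\kappa^2\succeq1$. Integration over this set completes the proof. ∎

**Proof of Theorem 3.** Put $\mathcal L=\{x:\sigma\ell^2D_p(x)\le1\}$. We first show that, for $a>0$,
$$\int\Delta_p^a\,dx\le n^{M(a)+o(1)},\qquad \int_{\mathcal L}D_p^a\,dx\ge n^{M(a)-o(1)}. \tag{4.9}$$
The first bound follows from $\Delta_p^a\le D_p^r\sigma^{r-a}$ for $0\le r\le a$.

For the second, take $r\in[0,a]$ with $\tau\Lambda'(r)<s$. Consider the probability measure proportional to $D_p^r\,dx$. Since $\Lambda$ is differentiable, Chernoff's inequality shows that $p^{-1}\log D_p\to\Lambda'(r)$ in probability under this measure. Hence
$$\int_{\mathcal L}D_p^a\,dx\ge n^{\tau\Lambda(r)+(a-r)\tau\Lambda'(r)-o(1)} .$$
If $\tau\Lambda'(a)<s$, take $r=a$. Otherwise let $r$ increase to the first solution of $\tau\Lambda'(r)=s$, which is positive because $\tau\lambda<s$. This proves (4.9).

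Lemma 5 and (4.9) give $V_p=\sigma^2n^{M(2)+o(1)}$. By Lemma 4, Theorem 1 applies. Since $\rho\sigma^2=(\sigma^2/n)^{4/5}$, the formula for $R_p^*$ follows.

For variable bandwidths, take $b(x)=\{\sigma^2/(n\Delta_j(x)^2)\}^{1/5}$. This lies between $n^{-(1+4s)/5}$ and $h$. The bound in Lemma 5 is then of order
$$(\sigma^2/n)^{4/5}\Delta_j(x)^{12/5}.$$
This quantity is at most $(n\sigma)^{-4/5}\le1$, so no other bandwidth makes that bound smaller in order. For the upper bound on $R^{\rm var}_{p,1}$, use $\Delta_j\le\Delta_p$. For the lower bound, take $j=p$ and integrate over $\mathcal L$. In both cases apply (4.9) with $a=12/5$.

For a constant bandwidth, Lemma 5 bounds the risk at every lead, up to logarithms, by
$$b^4\int\Delta_p^4\,dx+\frac{\sigma^2}{nb}\int\Delta_p^2\,dx .$$
The bandwidth that balances these terms lies in the same range as above. It gives the stated upper bound.

Conversely, take $j=p$. If $b\le\sigma$, the same expression with integrals over $\mathcal L$ is a lower bound, up to logarithms, and (4.9) applies. If $b>\sigma$, the bias term alone contributes at least $\sigma^4n^{M(4)-o(1)}$. When $s\le1/3$ we have $\sigma^4\ge(\sigma^2/n)^{4/5}$, and always $M(4)\ge M(2)$. The stated lower bound therefore holds in this case too. ∎

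**Remark 2.** The iterated predictor can dispense with knowledge of $\sigma$ at the cost of a factor $C\ell^2$ in its risk bound. Given an estimate $\tilde f$, define $\tilde\sigma\in[0,2]$ by matching $2d(1-e^{-2\pi^2\tilde\sigma^2})$ as closely as possible to $n^{-1}\sum_t|Y_{t+1}-\varphi(\tilde f(X_t))|^2$. By the triangle and Bernstein inequalities, outside an event of negligible probability,
$$|\tilde\sigma-\sigma|\le C\sup|\tilde f-f|+C\sigma\ell n^{-1/2}.$$
By Lemma 3(iii), a pilot fit with the smallest bandwidth in $H_n$ gives $\tilde\sigma/\sigma=1+o(1)$. This determines $h$ to within one dyadic step. A second fit then gives $|\tilde\sigma/\sigma-1|\le C\ell\rho^{1/2}$. For a Gaussian change of both location and scale, the first bound of Lemma 1 holds with $C(|u|+|\tilde\sigma/\sigma-1|)$ in place of $2|u|$. The proof of Theorem 4(i) is otherwise unchanged.
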